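# A sharp limit on the finite-capacity criterion for treelike neural networks with binary inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations predict that a treelike two-layer network stores a bounded number of random patterns per weight, however wide it is, whenever its activation function $g$ has finite replica-symmetric capacity $\alpha_{\rm RS}=2\|g'\|_\gamma^2/\operatorname{var}_\gamma g$, where $\gamma$ is Gaussian measure. We determine how far this holds at zero margin in the model for which it was predicted, which has spherical weights and unbiased binary inputs. If $\alpha_{\rm RS}\le4$, the capacity is at most an absolute constant. For every $A>4$, there is a smooth activation with $\alpha_{\rm RS}<A$ whose capacity is infinite at every width. Simple activations are affected too. With equally many readout weights $+1$ and $-1$ and zero output threshold, the unit $\max(x-t,0)$ has bounded capacity for $t\le1$, while for $t>1$ its capacity grows at least in proportion to $\ln\ln K$ with the width $K$. Finally, a Denjoy–Carleman smoothness class guarantees bounded capacity if and only if it is quasianalytic. The proofs do not use the replica method.

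---

The number of random associations that a network can store is a basic measure of what its nonlinearity contributes. Following Gardner's solution of the perceptron [1], this capacity was studied in treelike two-layer networks with sign [2] and rectified linear [3] units. Zavatone-Veth and Pehlevan [4] extended the replica calculation to general activation functions. They concluded that, for random binary inputs, the capacity stays finite at infinite width for every activation in the Gaussian Sobolev class $\mathcal H^1(\gamma)$. Their estimates have since been refined by random duality [5] and by a full replica-symmetry-breaking calculation [6], in both cases for Gaussian inputs. The two input distributions are usually treated as interchangeable. However, universality theorems such as that of Ref. [7] require the preactivations to be nearly Gaussian for all admissible weights, and a spherical constraint does not ensure this.

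In this Letter, we show that the finiteness criterion of Ref. [4] is true for binary inputs up to a sharp threshold, $\alpha_{\rm RS}=4$, and false beyond it. Above the threshold, a hidden unit can gain by placing almost all of its weight on one input. Because that input is binary, the unit then probes a small window of its activation function, whose shape the Gaussian norms do not control. This mechanism makes the capacity unbounded for an ordinary threshold-linear unit, and infinite differentiability does not prevent it.

*The network*—There are $K$ hidden units, each with its own $n=N/K$ inputs. The output is the sign of

$$s(\mathbf x)=\frac1{\sqrt K}\sum_{j=1}^K v_j\,g(\mathbf w_j\cdot\mathbf x_j)-\vartheta .$$

The weights $\mathbf w_j\in\mathbb R^n$ are learned, and we normalize them to have Euclidean length $|\mathbf w_j|=1$. The readout $\mathbf v$, with $|\mathbf v|^2=K$, and the threshold $\vartheta$ are fixed. Reference [4] takes $\vartheta=K^{-1/2}\sum_jv_j\int g\,d\gamma$, which vanishes if $g$ is odd or the readout weights sum to zero.

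We write $\gamma$, $\varphi$ and $H$ for the standard Gaussian measure, density and upper tail, $Z$ for a standard Gaussian variable, and $\|\cdot\|_\gamma$ for the $\mathcal L^2(\gamma)$ norm. The class $\mathcal H^1(\gamma)$ consists of the locally absolutely continuous functions with $\|g\|_\gamma+\|g'\|_\gamma<\infty$. Activations are always nonconstant.

*Pattern storage and the replica prediction*—Unless stated otherwise, the input components and labels of the $P=\lfloor\alpha N\rfloor$ patterns are independent uniform signs. Weights *store* the patterns if $y^\mu s(\mathbf x^\mu)>0$ for every $\mu$, so a tie is an error. For continuous $g$, such weights exist exactly when they occupy a positive Gardner volume.

We take $N\to\infty$ at fixed $K$, and say that an event holds with high probability if its probability tends to one. We do not assume a sharp transition. The statement $\alpha_c\le a$ means that storage fails with high probability at every load $\alpha>a$. The statement $\alpha_c\ge a$ means that it succeeds with high probability at every $\alpha<a$.

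The replica-symmetric estimate of Ref. [4] at infinite width and zero margin is

$$\alpha_{\rm RS}(g)=\frac{2\|g'\|_\gamma^2}{\operatorname{var}_\gamma g}\ \ge 2. \tag{1}$$

That work regards Eq. (1) as an upper bound, and lowers it to $\mathcal O(\ln\alpha_{\rm RS})$ with one step of replica symmetry breaking. Both calculations replace $\mathbf w_j\cdot\mathbf x_j$ by a Gaussian variable.

*Condensed weights*—Consider instead $\mathbf w=(a,b\mathbf u)$, where $|\mathbf u|=1$, $a^2+b^2=1$, and $b$ is small. The preactivation is then concentrated within a distance of order $b$ from $\pm1$. Such weights occupy an exponentially small part of the sphere. The Gardner volume is also exponentially small, so they cannot be discarded.

To account for them, we treat a bounded number of inputs exactly and replace only the others by a Gaussian.

**Proposition 1.** *Let $g\in\mathcal H^1(\gamma)$. Suppose there are constants $J,L$ such that every unit vector $\mathbf w$, in every dimension, has a set $S$ of at most $J$ coordinates with*

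$$b^2\,\mathbb E\,g'(\mathbf w_S\cdot\mathbf x_S+bZ)^2\le L\operatorname{var}g(\mathbf w\cdot\mathbf x),\qquad b=|\mathbf w_{S^c}|. \tag{2}$$

*Here $\mathbf x$ is a vector of uniform signs independent of $Z$. Then $\alpha_c\le C(J,L)$ for all $K$, $\mathbf v$ and $\vartheta$.*

The proof is in Appendix A. For Gaussian $\mathbf x$ and $S=\emptyset$, Eq. (2) reads $\alpha_{\rm RS}\le2L$. For binary $\mathbf x$, the variance on its right side can be arbitrarily small.

*Storage capacity*—Our main result locates the point at which Eq. (1) stops controlling the capacity.

**Theorem 2.**

*(a) There is an absolute constant $C$ such that $\alpha_c\le C$ for every $g\in\mathcal H^1(\gamma)$ with $\alpha_{\rm RS}(g)\le4$, and for all $K$, $\mathbf v$ and $\vartheta$.*

*(b) For every $A>4$, there is an odd, compactly supported, infinitely differentiable $g$ with $\alpha_{\rm RS}(g)<A$ such that $\alpha_c=\infty$ for all $K$ and $\mathbf v$, with $\vartheta=0$.*

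The value $4$ arises because $x^2-1$ has two roles. It vanishes on binary inputs, and it is the Hermite polynomial with $\|g'\|_\gamma^2=2\|g\|_\gamma^2$. Appendix B uses these two facts to prove Eq. (2) with $J=1$ whenever $\alpha_{\rm RS}\le 4$. Part (b) is proved in Appendix C.

Part (a) covers the rectified linear, error function, hyperbolic tangent, Swish and Mish activations treated in Ref. [4]. It also covers the quadratic, which lies exactly at the threshold. Part (b) shows that no constraint $\alpha_{\rm RS}\le A$ with $A>4$ implies any finite bound.

The activation in part (b) oscillates, but the criterion also fails for monotone functions.

**Theorem 3.**

*(a) For $g(x)=\max(x-t,0)$ with $t\le1$, the capacity is at most an absolute constant, for all $K$, $\mathbf v$ and $\vartheta$.*

*(b) Let $t>1$. Let $g$ be continuous, nonpositive on $(-\infty,-t)$, zero on $[-t,t]$, and positive on $(t,\infty)$. Suppose that $\vartheta=0$, that at least $K/3$ readout weights are positive, and that at least $K/3$ are negative. Then*

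$$\alpha_c\ge c\ln\ln K\qquad\text{for all }K\ge K_0(t), \tag{3}$$

*where $c>0$ is an absolute constant.*

The two parts are proved in Appendices B and D. With the balanced readout used in the simulations of Ref. [4], the threshold-linear unit therefore has a transition at exactly $t=1$. Equation (1) gives no sign of it: $\alpha_{\rm RS}$ is a smooth function of $t$, equal to about $4.64$ there.

For odd $g$, reversing some weight vectors shows that Eq. (3) also holds when all $v_j=1$. An example is

$$g_t(x)=\operatorname{sign}(x)\max(x^2-t^2,0). \tag{4}$$

Integration by parts gives $\int_1^\infty4x^2\,d\gamma=2\int_1^\infty(x^2-1)^2\,d\gamma$, so $\alpha_{\rm RS}(g_t)\to\alpha_{\rm RS}(g_1)=4$ as $t\downarrow1$. Thus the threshold in Theorem 2(a) is optimal even among monotone activations.

We can also say how much smoothness restores boundedness when $\alpha_{\rm RS}$ is unrestricted. Call a point *flat* if all derivatives of $g$ of positive order vanish there. For a positive log-convex sequence $(D_k)_{k\ge0}$, the Denjoy–Carleman class consists of the smooth functions for which there is a $B$ with $\sup|g^{(k)}|\le B^{k+1}D_k$ for all $k$. By the Denjoy–Carleman theorem [8], the class is quasianalytic, meaning that no nonconstant member has a flat point, exactly when $\sum_kD_{k-1}/D_k=\infty$.

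**Theorem 4.**

*(a) Suppose that $g$ is smooth, has no flat point, and that each of its derivatives grows at most polynomially. Then $\alpha_c\le C(g)$ for all $K$, $\mathbf v$ and $\vartheta$. This includes every nonconstant member of a quasianalytic Denjoy–Carleman class.*

*(b) The activation in Theorem 2(b) can be chosen in any Denjoy–Carleman class that is not quasianalytic.*

The proof is in Appendix C. Part (a) applies, for instance, to the Hermite activations of all degrees considered in Ref. [4].

*Discussion*—At zero margin and with unbiased binary inputs, an upper bound on $\alpha_{\rm RS}$ guarantees bounded capacity precisely when that bound is at most $4$. Each of these conditions matters. For Gaussian inputs, or at a fixed positive margin, every activation in $\mathcal H^1(\gamma)$ has bounded capacity (Appendix A). Our examples are therefore failures of universality with respect to the input distribution. If the binary inputs instead have mean $r$ with $0<|r|<1$, then even $\max(x,0)$ has unbounded capacity, for the readouts and threshold of Theorem 3(b) (Appendix D).

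Reference [4] proposed that non-smooth dendritic spikes let the capacity of a neuron grow with its number of branches, and later replica work found a strong dependence on the dendritic threshold [9]. Theorem 3 shows that, in this model, growth does not require a sharp nonlinearity. A wide enough silent range suffices, even if the response beyond it is smooth.

Several questions remain open. We have not optimized the constant in Theorem 2(a), so it does not confirm the numerical replica estimates for binary inputs. We do not prove an upper bound matching Eq. (3). Finally, our results concern the existence of solutions, and do not show that a learning algorithm finds condensed weights.

## Appendix A: A sufficient condition for bounded capacity

This appendix proves Proposition 1. We follow the contraction and small-ball methods of learning theory [10], applied to hidden units rescaled to unit variance. The standard inequalities that we use by name can be found in Ref. [11]. Constants $c,C>0$ depend only on $J$ and $L$, and may change from line to line.

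### 1. A Hardy inequality

Put $\Psi(t)=18\sqrt t\,e^{-t^2/2}$, which is decreasing for $t\ge1$. Suppose that $\mathbb P(|\zeta|>t)\le\Psi(t)$ for all $t\ge1$. By Hoeffding's inequality, this holds for $\zeta=\mathbf u\cdot\mathbf x$ with $|\mathbf u|=1$. If $\Phi(0)=0$ and $\Phi'$ vanishes on $(-l,l)$, where $l\ge0$, then

$$\mathbb E\,\Phi(\zeta)^2\le C(1+l)^{-1/2}\|\Phi'\|_\gamma^2, \tag{A1}$$

with an absolute constant. This is a weighted Hardy inequality [12], and we include the proof.

Let $W(z)=\int_0^ze^{y^2/4}dy\le Ce^{z^2/4}/(1+z)$ for $z\ge0$. By Cauchy–Schwarz, $\Phi(z)^2\le W(z)\int_0^z\Phi'(t)^2e^{-t^2/4}dt$. Moreover, for $t\ge0$,

$$\mathbb E[W(\zeta);\zeta>t]=W(t)\mathbb P(\zeta>t)+\int_t^\infty e^{y^2/4}\,\mathbb P(\zeta>y)\,dy\le C(1+t)^{-1/2}e^{-t^2/4}.$$

Fubini's theorem gives Eq. (A1) for the positive half-line. The negative half-line is identical.

### 2. Standardized hidden units

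Suppose that $\nu^2=\operatorname{var}g(\mathbf w\cdot\mathbf x)>0$, and let $F=[g(\mathbf w\cdot\mathbf x)-\mathbb Eg(\mathbf w\cdot\mathbf x)]/\nu$. With $S$ as in Eq. (2) and $\mathbf u=\mathbf w_{S^c}/b$, we have

$$F(\mathbf x)=\sum_{\eta\in\{\pm1\}^S}\mathbf 1\{\mathbf x_S=\eta\}\,[c_\eta+\Phi_\eta(\mathbf u\cdot\mathbf x)], \tag{A2}$$

where $\Phi_\eta(z)=[g(\mathbf w_S\cdot\eta+bz)-g(\mathbf w_S\cdot\eta)]/\nu$. If $b=0$, then $\Phi_\eta=0$ and $\mathbf u$ is any unit vector. Equation (2) gives $\|\Phi_\eta'\|_\gamma^2\le2^JL$. Since $\mathbb E[F^2\mid\mathbf x_S=\eta]\le2^J$, Eq. (A1) gives $|c_\eta|\le C$.

Split each $\Phi_\eta'$ into its parts inside and outside $[-l,l]$. For a large constant $l$, Eq. (A1) expresses $F$ as a function bounded by $C$ plus a function of $\mathcal L^2$ norm at most $1/2$. Hence $1=\mathbb EF^2\le C\,\mathbb E|F|+1/2$, so $\mathbb E|F|\ge c$.

Now let $Y=\sum_ja_jF_j(\mathbf x_j)$, where the $F_j$ are standardized units and $\sum_ja_j^2=1$. Symmetrization, Khintchine's inequality and Jensen's inequality give

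$$\mathbb E|Y|\ge c\,\mathbb E\Big(\sum_ja_j^2F_j^2\Big)^{1/2}\ge c\Big(\sum_ja_j^2(\mathbb E|F_j|)^2\Big)^{1/2}\ge c.$$

Put $\chi(y)=\min(1,y_-)$, where $y_\pm=\max(\pm y,0)$. We have $\mathbb EY_-=\mathbb E|Y|/2$, $\mathbb EY^2=1$, and $Y_-^2\le\chi(Y)(1+Y^2)$. Cauchy–Schwarz therefore gives a constant $c_0\in(0,1)$ with

$$\mathbb E\chi(Y)\ge c_0. \tag{A3}$$

### 3. Large preactivations in a sample

Consider $M\ge8N/c_0$ independent patterns, with $M/N$ tending to a constant. For $2n\le m\le M$, define $t_m>1$ by $\Psi(t_m)=m/M$. Let $\mathcal E$ be the event that, for each hidden unit and each such $m$, every signed sum of $m$ of its input vectors has length at most $mt_m$.

For a fixed signed sum $\mathbf V$ and $0<\theta<1$, the sub-Gaussian moment bound gives $\mathbb E\exp(\theta|\mathbf V|^2/2m)\le(1-\theta)^{-n/2}$. Take $\theta=1-t_m^{-2}$. The probability of a violation for one unit and one $m$ is at most

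$$\Big(\frac{2eM}m\Big)^mt_m^{\,n}\,e^{m/2-mt_m^2/2}=\Big(\frac{e^{3/2}}9\,t_m^{\,n/m-1/2}\Big)^m\le2^{-m}.$$

Thus $\mathcal E$ holds with high probability.

Define $T>1$ by $\Psi(T)=c_0/4K$, so that $M\Psi(T)\ge2n$. On $\mathcal E$, any $m$ of the numbers $|\mathbf u\cdot\mathbf x_j^\mu|$ sum to at most $mt_m$, for every unit vector $\mathbf u$. Taking $m=\lceil M\Psi(t)\rceil$ when $\Psi(t)<1$ gives

$$\#\{\mu:|\mathbf u\cdot\mathbf x_j^\mu|>t\}\le M\Psi(t),\qquad1\le t\le T. \tag{A4}$$

### 4. The complexity of one unit

Let $F^T$ be obtained from Eq. (A2) by clipping $\mathbf u\cdot\mathbf x$ to $[-T,T]$. With independent uniform signs $\epsilon_\mu$, put $R_j=\sup_F|\sum_\mu\epsilon_\mu F^T(\mathbf x_j^\mu)|$. We claim that on $\mathcal E$, for large $n$,

$$\mathbb E_\epsilon R_j^2\le CMn. \tag{A5}$$

Let $\Phi(0)=0$ and $\|\Phi'\|_\gamma\le C$, with $\Phi'$ supported in $[-T,T]$. Take unit vectors with $|\mathbf u-\mathbf u'|=\delta\in(0,1]$, and write $z_\mu,z_\mu'$ for their projections on the patterns. Split $\Phi=\Phi_{\rm in}+\Phi_{\rm out}$ by restricting its derivative to $|t|\le l$ and to $|t|>l$, where $l=\delta^{-1/2}$.

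By Eq. (A4), the empirical laws of the clipped projections satisfy the hypothesis of Eq. (A1). Hence the empirical mean square of $\Phi$ is at most $C$, and that of $\Phi_{\rm out}$ is at most $Cl^{-1/2}$.

For the inner part, Cauchy–Schwarz gives

$$\sum_\mu[\Phi_{\rm in}(z_\mu)-\Phi_{\rm in}(z_\mu')]^2\le\int\Phi_{\rm in}'(t)^2\sum_{\mu\in I_t}|z_\mu-z_\mu'|\,dt,$$

where $I_t$ contains the patterns for which $t$ lies strictly between $z_\mu$ and $z'_\mu$. For $1\le|t|\le T$, its size is at most $m=\min(M,\lceil2M\Psi(|t|)\rceil)$. For $|t|<1$, take $m=M$. Either $t_m\le|t|$, or $m=M$ and both $|t|$ and $t_m$ are bounded. In both cases

$$\sum_{\mu\in I_t}|z_\mu-z'_\mu|\le\delta mt_m\le C\delta M(1+|t|)^{3/2}\varphi(t).$$

Combining the two parts,

$$\frac1M\sum_\mu[\Phi(z_\mu)-\Phi(z_\mu')]^2\le C(\delta l^{3/2}+l^{-1/2})\le C\delta^{1/4}.$$

We now cover the class of clipped summands in Eq. (A2). The sphere has a $\delta$-net of size $(3/\delta)^n$, and there are at most $(2n+1)^J$ choices of $(S,\eta)$. By the Arzelà–Ascoli theorem, the functions $c_\eta+\Phi_\eta$ on $[-T,T]$ have finite nets in the uniform norm, with sizes independent of $n$. Since $\sqrt{n/M}$ is bounded away from zero, for large $n$ the empirical $\mathcal L^2$ metric entropy is at most $Cn\ln(C/\varepsilon)$ at every scale $\varepsilon$ between $\sqrt{n/M}$ and the diameter. Dudley's inequality, truncated at the lower scale, gives Eq. (A5).

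### 5. The bound on the capacity

Let $M=\lfloor P/3\rfloor$. With high probability each label occurs at least $M$ times, and we keep the first $M$ patterns of each label. If some weights store the patterns, then $s$ is not constant, so $s=\lambda Y+s_0$ with $\lambda>0$ and $Y$ as above. If $s_0\le0$, then $Y>0$ on the positive sample. Otherwise $-Y>0$ on the negative sample. It thus suffices to show that, with high probability, no such $Y$ is positive on $M$ independent patterns.

Write $Y^T=\sum_ja_jF_j^T$ and

$$\Delta=\sup_Y\Big[\mathbb E\chi(Y^T)-\frac1M\sum_\mu\chi(Y^T(\mathbf x^\mu))\Big].$$

Clipping affects a fresh pattern with probability at most $K\Psi(T)=c_0/4$. On $\mathcal E$, it affects at most the same fraction of the sample. By Eq. (A3), a function $Y$ that is positive on the sample then forces $\Delta\ge c_0/2$.

On the other hand, $\chi$ is bounded by one and is 1-Lipschitz. Symmetrization, the contraction principle and Eq. (A5) give

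$$\mathbb E\Delta\le2\,\mathbb P(\mathcal E^c)+\frac2M\,\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\sum_jR_j^2\Big)^{1/2}\Big]\le o(1)+C\sqrt{N/M}.$$

This is below $c_0/4$ once $\alpha$ exceeds a constant. Changing one pattern changes $\Delta$ by at most $1/M$, so the bounded-differences inequality gives $\mathbb P(\Delta\ge c_0/2)\to0$. ∎

The same proof gives the two variants mentioned in the Discussion.

* For Gaussian inputs, take $J=0$ and $L=\alpha_{\rm RS}/2$. The tail and moment bounds are unchanged.
* For a margin $\kappa>0$, take $S=\emptyset$ and center the units without dividing by $\nu$. Storage then forces some $Y$ to be at least $\kappa$ on one sample. Use $\chi(Y-\kappa)$, whose mean is bounded below by Cantelli's inequality. The constants now depend on $\kappa$ and $\|g'\|_\gamma$.

## Appendix B: Activation functions with $\alpha_{\rm RS}\le4$

Here we verify Eq. (2) for Theorems 2(a) and 3(a), with $S$ consisting of the largest coordinate. All constants in this appendix are absolute. We may assume that $w_1=a=\max_i|w_i|$ and that $b=\sqrt{1-a^2}>0$. Put $h=\mathbf w\cdot\mathbf x$ and $\nu^2=\operatorname{var}g(h)$.

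### 1. The preactivation exceeds one

The variable $Y=h^2-1$ has mean zero and

$$\mathbb EY^2=2\Big(1-\sum_iw_i^4\Big)\ge2b^2. \tag{B1}$$

It is a polynomial of degree two in uniform signs, so Bonami's inequality [13] gives $\mathbb EY^4\le81(\mathbb EY^2)^2$. By Hölder's inequality, $\mathbb EY_+=\mathbb E|Y|/2\ge\|Y\|_2/18$. Cauchy–Schwarz then gives $\mathbb P(Y\ge\|Y\|_2/36)\ge36^{-2}$. Since $h$ is symmetric,

$$\mathbb P(h\ge1+b/100)\ge1/2592. \tag{B2}$$

This proves Theorem 3(a). For $g(x)=\max(x-t,0)$ with $t\le1$, we have $g(h)\le g(1)$ with probability at least $1/2$, and $g(h)\ge g(1)+b/100$ with probability at least $1/2592$. Thus $\nu^2\ge cb^2$, while the left side of Eq. (2) is at most $b^2$.

### 2. Short intervals

If $0\le p\le q\le p+2$, then every $f\in\mathcal H^1(\gamma)$ satisfies

$$\int_p^q(f'^2-2f^2)\,d\gamma\ge c\int_p^qf'^2\,d\gamma-C[f(p)^2+f(q)^2]. \tag{B3}$$

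To see this, extend $f|_{[p,q]}$ linearly to zero over a small distance $\varepsilon$ on each side. The extension $\tilde f$ is supported in $I=[p-\varepsilon,p+2+\varepsilon]$. Writing $\tilde f=e^{x^2/4}k$, we have

$$\frac{\int\tilde f'^2\,d\gamma}{\int\tilde f^2\,d\gamma}=\frac{\int_I[k'^2+(x^2/4-1/2)k^2]\,dx}{\int_Ik^2\,dx}.$$

Outside an initial segment of $I$ of length $1/2+\varepsilon$, we have $x^2/4\ge1/16$. Wirtinger's inequality with one vanishing endpoint bounds $\int k^2$ on that segment by $(1+2\varepsilon)^2\pi^{-2}\int_Ik'^2$. Wirtinger's inequality on $I$ then shows that the quotient is at least

$$\Big(1-\frac{(1+2\varepsilon)^2}{16\pi^2}\Big)\frac{\pi^2}{(2+2\varepsilon)^2}-\frac7{16}.$$

At $\varepsilon=0$ this equals $\pi^2/4-29/64>2.01$. Fix $\varepsilon>0$ for which it still exceeds $2$. The two linear pieces add at most $C[f(p)^2+f(q)^2]$ to $\int f'^2d\gamma$, which proves Eq. (B3).

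### 3. The odd part

Define $Q(f)=\|f'\|_\gamma^2-2\operatorname{var}_\gamma f$, and assume that $\alpha_{\rm RS}(g)\le4$. Split $g=g_e+g_o$ into even and odd parts. By symmetry,

$$Q(g_e)+Q(g_o)=Q(g)\le0,\qquad\operatorname{var}g_e(h)+\mathbb Eg_o(h)^2=\nu^2.$$

In the Hermite basis, $g_e=\text{const}+\lambda(x^2-1)+f$, where $f$ contains only degrees at least four. A component of degree $k$ has squared derivative norm equal to $k$ times its variance. Therefore

$$Q(g_e)\ge\tfrac12\|f'\|_\gamma^2. \tag{B4}$$

We next find points $p,q$ with

$$0\le p<1+b/100\le q\le p+2,\qquad|g_o(p)|+|g_o(q)|\le C\nu. \tag{B5}$$

Fix a small $\delta$. Make each coordinate with $|w_i|\ge\delta$ a block of its own. Group the others into blocks of norm at most $2\delta$, all but at most one of which have norm at least $\delta$. There are at most $\delta^{-2}+1$ blocks. By Hoeffding's inequality, we can choose $\delta$ so that each block contributes at most one in absolute value to $h$, except on an event of total probability $10^{-4}$.

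Reverse the signs of the blocks one after another. This gives a path from $h$ to $-h$, each point of which has the law of $h$. By Chebyshev's inequality, $|g_o|\le C\nu$ along the whole path, except with probability $10^{-4}$. Equation (B2) therefore supplies a path that starts at or above $1+b/100$, has steps of length at most two, and obeys this bound. Let $q$ be its last point that is at least $1+b/100$. Let $p$ be the larger of the next point and zero. Since $g_o(0)=0$, Eq. (B5) holds.

On $[q,\infty)$, let $\rho=2x/(x^2-1)$, the logarithmic derivative of $x^2-1$. Differentiation verifies the ground-state identity

$$(g_o'^2-2g_o^2)\varphi=(g_o'-\rho g_o)^2\varphi+(\rho g_o^2\varphi)'.$$

On integration, the boundary term at infinity vanishes because $\rho g_o^2\varphi$ is integrable. The term at $q$ has magnitude at most $C\nu^2/b$.

Define $r=g_o'$ on $[0,q]$ and $r=g_o'-\rho g_o$ on $(q,\infty)$. Applying Eq. (B3) on $[0,p]$ and $[p,q]$ gives $Q(g_o)\ge c\int_0^\infty r^2d\gamma-C\nu^2/b$. Together with Eq. (B4) and $Q(g)\le0$, this yields

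$$\|f'\|_\gamma^2+\int_0^\infty r^2\,d\gamma\le C\nu^2/b. \tag{B6}$$

It remains to control $\rho g_o$. On $(q,\infty)$, the derivative of $g_o/(x^2-1)$ is $r/(x^2-1)$. Hence, for $q\le x\le5$,

$$\frac{|g_o(x)|}{x^2-1}\le\frac{C\nu}b+\frac{C\nu}{\sqrt b}\Big(\int_q^5\frac{dy}{(y^2-1)^2\varphi(y)}\Big)^{1/2}\le\frac{C\nu}b .$$

So $|\rho g_o|\le C\nu/b$ on $[q,5]$. Beyond $5$, we have $\rho\le5/12$. The Gaussian Poincaré inequality for odd functions gives $\int_0^\infty g_o^2d\gamma\le\int_0^\infty g_o'^2d\gamma$. The finite quantity $B=(\int_q^\infty\rho^2g_o^2d\gamma)^{1/2}$ therefore satisfies

$$B\le\frac{C\nu}b+\frac5{12}\Big(\frac{C\nu}{\sqrt b}+B\Big),$$

and so $B\le C\nu/b$.

### 4. The even part and the conclusion

The density of $\pm a+bZ$ with respect to $\gamma$ is

$$\frac1b\exp\Big(\frac12-\frac{(\pm ax-1)^2}{2b^2}\Big). \tag{B7}$$

It is at most $C/b$ everywhere. For $|x|\ge5$ it is at most $C$, as one sees by treating $a\ge1/2$ and $a<1/2$ separately.

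By Eqs. (B6) and (B7), the function $\Phi(z)=f(a+bz)-f(a)$ has $\|\Phi'\|_\gamma\le C\nu$. Since $f$ is even, $f(h)=f(a)+\Phi(\zeta)$, where $\zeta=x_1(h-ax_1)/b$ is a normalized sum of independent signs. Equation (A1) gives $\operatorname{var}f(h)\le C\nu^2$. As $\operatorname{var}g_e(h)\le\nu^2$, Eq. (B1) now implies $|\lambda|\le C\nu/b$.

We have thus written $g'=r_1+r_2$. Here $r_1$ is $f'$ plus the even extension of $r$, and $r_2$ is $2\lambda x$ plus the even extension of $\rho g_o\mathbf 1\{x>q\}$. They satisfy

$$\|r_1\|_\gamma^2\le C\nu^2/b,\qquad\|r_2\|_\gamma+\sup_{[-5,5]}|r_2|\le C\nu/b.$$

The two bounds on the density (B7) give $b^2\,\mathbb Eg'(\pm a+bZ)^2\le C\nu^2$. Proposition 1 now proves Theorem 2(a). ∎

## Appendix C: Smooth activation functions

We first prove Theorem 4(a), and then construct the activation for Theorems 2(b) and 4(b).

### 1. Activations without flat points

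Suppose that Eq. (2) fails for all $J$ and $L$. For each $i$, take a vector $\mathbf w^{(i)}$ for which it fails with $J=L=i$. We may assume that its entries are nonnegative and nonincreasing, and we suppress the index $i$. Taking $S=\emptyset$ shows that $\nu^2=\operatorname{var}g(\mathbf w\cdot\mathbf x)\to0$.

Along a subsequence, each $w_l$ converges to some $a_l$. Since $w_l\le l^{-1/2}$, the central limit theorem shows that $\mathbf w\cdot\mathbf x$ converges in law to $Y=\sum_la_lx_l+\beta Z$, where $\beta^2=1-\sum_la_l^2$. It follows that $g(Y)$ is almost surely constant.

An accumulation point of a level set of $g$ would be flat, by Rolle's theorem. Hence $\beta=0$. Also, only finitely many $a_l$ are nonzero, since otherwise reversing single signs would produce an accumulation point. Say that there are $m_0$ of them.

For each of the finitely many values $y$ of $Y$, let $k_y\ge1$ be the order of the first nonzero derivative of $g$ at $y$. Put $k=\max_yk_y$, $m=m_0+k$, $S=\{1,\dots,m\}$ and $b=|\mathbf w_{S^c}|$. Then $b\to0$. We show that Eq. (2) holds for this $S$ with a constant independent of $i$, which is a contradiction. We may assume $b>0$.

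Choose $k$ disjoint blocks of coordinates as follows.

* If $w_m^2\ge b^2/2k$, use the single coordinates $m_0+1,\dots,m$.
* Otherwise, greedily form $k$ blocks outside $S$, each with squared norm between $b^2/2k$ and $b^2/k$.

In either case, the block norms can be ordered so that $cb\le\beta_1\le\dots\le\beta_k\to0$. Let $Y_l$ be the contribution of block $l$ to $\mathbf w\cdot\mathbf x$.

Fix $\eta\in\{\pm1\}^S$. Then $t=\mathbf w_S\cdot\eta$ converges to a value $y$ of $Y$. By the Paley–Zygmund and Chebyshev inequalities, the event

$$\mathbf x_S=\eta,\qquad|\mathbf w\cdot\mathbf x-t|\le Cb,\qquad\beta_l/2\le|Y_l|\le C\beta_l\ \text{ for all }l$$

has probability bounded below, for a large enough $C$. Reversing blocks preserves the law of $\mathbf x$. So this event contains an $\mathbf x$ for which $g$ is within $C\nu$ of $\mathbb Eg(\mathbf w\cdot\mathbf x)$ at all $2^k$ preactivations obtained by reversing blocks.

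Apply the mean value theorem to the iterated difference of $g$ with steps $-2Y_1,\dots,-2Y_l$. For a suitable constant $C_1$, it gives a point $\xi_l$ in $I_l=[t-C_1\beta_l,t+C_1\beta_l]$ with

$$|g^{(l)}(\xi_l)|\le\frac{C\nu}{\beta_1\cdots\beta_l},\qquad1\le l\le k. \tag{C1}$$

For $l=k_y$, the function $|g^{(l)}|$ is bounded above and away from zero on $I_l$. Hence $b^{k_y}\le C\nu$, and Eq. (C1) holds throughout $I_{k_y}$. Now suppose that it holds throughout $I_{l+1}\supseteq I_l$. Then $g^{(l)}$ varies on $I_l$ by at most $C\beta_l\nu/(\beta_1\cdots\beta_{l+1})$. Since $\beta_l\le\beta_{l+1}$, Eq. (C1) holds throughout $I_l$ as well.

By downward induction, $b^l|g^{(l)}(t)|\le C\nu$ for $1\le l\le k_y$. Taylor's theorem, together with $b^{k_y}\le C\nu$ and the polynomial growth of $g^{(k_y)}$, gives

$$b\,|g'(t+bz)|\le C\nu(1+|z|)^C .$$

Squaring and averaging over $z\sim\gamma$ and $\eta$ gives Eq. (2). ∎

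### 2. A smooth activation with infinite capacity

Smooth activations with unlimited expressive power were constructed by Sontag and by Maiorov and Pinkus [14], using weights of unbounded size. We borrow the idea of encoding a countable list of functions in one activation. Condensation lets us do so on the unit sphere, with an arbitrarily small change in $\alpha_{\rm RS}$.

Let $(D_k)$ be log-convex with $\sum_kD_{k-1}/D_k<\infty$, for example $D_k=(k!)^2$. Put $\|f\|_D=\sup_k\sup|f^{(k)}|/D_k$. Theorem 1.3.5 of Ref. [8] states that, for any summable sequence $a_0\ge a_1\ge\dots>0$, there is a smooth probability density $\omega$ supported in $[0,\sum_ka_k]$ with $|\omega^{(k)}|\le2^k/(a_0\cdots a_k)$. Take $a_0=\varepsilon$ and $a_k=\min(\varepsilon,2D_{k-1}/D_k)$. As $\varepsilon\downarrow0$, this gives bumps of arbitrarily small support, each with $\|\omega\|_D<\infty$.

The function $g_1$ of Eq. (4) has $\alpha_{\rm RS}=4$. It is a limit in $\mathcal H^1(\gamma)$ of odd, compactly supported Lipschitz functions that vanish near $[-1,1]$. Convolve the positive half of such a function with a narrow bump, and extend the result oddly. Since $\alpha_{\rm RS}$ is continuous on the nonconstant functions in $\mathcal H^1(\gamma)$, we obtain an odd, compactly supported $g_*$ with $\|g_*\|_D<\infty$ and $\alpha_{\rm RS}(g_*)<A$. It vanishes on $[-t,t]$ for some $t>1$.

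List all odd Boolean functions $f:\{\pm1\}^n\to\{\pm1\}$, for all $n\ge2$. To each in turn, assign a unit vector $\mathbf w^f=(a,b\mathbf u)$ with $\mathbf u\propto(1,2,\dots,2^{n-2})$. For small $b>0$, the values $\mathbf w^f\cdot\mathbf x$ with $x_1=1$ are distinct, differ from $1$, and lie in $(0,t)$. Choose $b$ so small that their distances from $1$ are less than half of all earlier such distances. The resulting set of points accumulates only at $1$.

At each point $\mathbf w^f\cdot\mathbf x$, place a bump whose value there has sign $f(\mathbf x)$. Take the supports disjoint and inside $(0,t)$. Choose the amplitudes so that the sum of the $\|\cdot\|_D$ norms is as small as we like. Add the odd extension of this sum to $g_*$, and call the result $g$. Then $\|g\|_D<\infty$, $\alpha_{\rm RS}(g)<A$, and

$$\operatorname{sign}g(\mathbf w^f\cdot\mathbf x)=f(\mathbf x)\qquad\text{for all }f\text{ and }\mathbf x.$$

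With probability at least $1-KP^22^{-n}$, no hidden unit receives two equal or opposite patterns. Each unit with $v_j\ne0$ can then use an odd $f$ with $f(\mathbf x_j^\mu)=y^\mu\operatorname{sign}v_j$ for all $\mu$. Every such unit votes correctly on every pattern, so $\alpha_c=\infty$. ∎

## Appendix D: Activation functions with a silent range

Here we prove Theorem 3(b). We arrange that no hidden unit ever votes against a label, and that every pattern receives at least one correct vote. A unit with a high effective threshold $\tau$ can be kept from voting wrongly on a number of patterns of order $n\ln\tau/H(\tau)$. This logarithmic gain was proved for the Gaussian negative-margin perceptron by Montanari, Zhong and Zhou [15]. We also need the unit to fire on many patterns from a prescribed set, and we need non-Gaussian inputs.

### 1. One hidden unit

**Lemma 5.** *Fix a bounded symmetric law of unit variance, and let $\tau$ be sufficiently large. Put $H=H(\tau)$, $\Lambda=(\ln\tau)/30$ and $P=\lceil\Lambda d/H\rceil$. Let $X$ be a $P\times d$ matrix with independent entries of this law, and let $U$ be a fixed set of rows satisfying the size condition in (i) or (ii) below. With probability tending to one as $d\to\infty$, uniformly in $U$, there is a unit vector $\mathbf u$ such that $\mathbf z=X\mathbf u$ has $z_\mu\ge-\tau-1/(2\tau)$ for all $\mu$, and the corresponding conclusion holds:*

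*(i) If $|U|=\eta P$ with $\eta\ge\tau^{-20}$, then $z_\mu\ge\tau+3/(2\tau)$ for at least $m=\lfloor\Lambda d/\ln(e/\eta)\rfloor$ rows in $U$.*

*(ii) If $|U|\le d\tau^{-14}$, then $z_\mu\ge\tau^2/2$ for all rows in $U$.*

*Proof.* **Step 1: a second moment bound for Gaussian entries.** The unit vectors with $\|\mathbf u\|_\infty\le d^{-2/5}$ occupy a fraction $1-o(1)$ of the sphere. A cap $\{\mathbf u\cdot\mathbf u_0>1-1/\tau\}$ occupies a fraction at most $(2/\tau)^{(d-1)/2}$. Greedy selection therefore gives a set $\mathcal T$ of $\lceil\tau^{d/3}\rceil$ such vectors, with pairwise overlaps at most $1-1/\tau$ in absolute value.

For now, let $X$ be Gaussian. In case (i), choose $m$ disjoint groups of $k=\lfloor\eta/H\rfloor$ rows in $U$. Call $\mathbf u$ good if $z_\mu\ge-\tau$ for all rows and each group contains a row with $z_\mu\ge\tau+2/\tau$.

We have $\eta/2\le kH\le\eta$, and $H(\tau+2/\tau)/H\to e^{-2}$ as $\tau\to\infty$. So one group meets its conditions with probability at least

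$$kH(\tau+2/\tau)(1-2H)^k\ge e^{-5}\eta.$$

A given vector is thus good with probability at least $(e^{-5}\eta)^m(1-H)^P\ge e^{-7\Lambda d}$. Since $7/30<1/3$, the expected number of good vectors in $\mathcal T$ is at least one.

Let $z,z'$ be the projections of one row on two distinct vectors of $\mathcal T$, with overlap $q$. Considering $z\pm z'$, and using that $H(x)e^{x^2/2}$ is decreasing, we find

$$\mathbb P(|z|>\tau,\,|z'|>\tau)\le4H\Big(\tau\sqrt{2/(1+|q|)}\Big)\le4He^{-\tau/4}.$$

Classify each projection as below $-\tau$, at least $\tau+2/\tau$, or neither. The joint law of the two classes is determined by the marginals and by the four cells in which both projections are extreme. It is therefore within $CHe^{-\tau/4}$ of the product law in total variation.

The ratio of joint to product success probability is then at most $1+C\tau^{20}e^{-\tau/4}$ for each group, and $1+CHe^{-\tau/4}$ for each other row. For large $\tau$, the product of these ratios is at most $\exp(d\tau^{-10})$. By the second moment inequality, a good vector exists with probability at least $\frac12\exp(-d\tau^{-10})$.

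In case (ii), apply the same argument, with no groups, to the rows outside $U$. Given a vector that is good for those rows, the independent rows in $U$ all have $z_\mu\ge\tau^2$ with probability $H(\tau^2)^{|U|}\ge\exp(-d\tau^{-10})$.

**Step 2: concentration.** Let $\boldsymbol\theta$ range over the following vectors of lower bounds. In case (i), its entries are $\tau+2/\tau$ on some $m$ rows of $U$ and $-\tau$ elsewhere. In case (ii), they are $\tau^2$ on $U$ and $-\tau$ elsewhere. Define

$$D(X)=\min_{\mathbf u\in\mathcal T,\ \boldsymbol\theta}|(\boldsymbol\theta-X\mathbf u)_+| .$$

Step 1 shows that $\mathbb P(D=0)\ge\frac12\exp(-2d\tau^{-10})$. The function $D$ is 1-Lipschitz, so Gaussian concentration gives $\mathbb P(D=0)\le\exp[-(\mathbb ED)^2/2]$ and $\operatorname{var}D\le1$. Hence $\mathbb ED^2\le5d\tau^{-10}$ for large $d$.

**Step 3: changing the law of the entries.** We use Lindeberg's replacement method [16]. In this step only, constants may depend on $\tau$.

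Choose $\varepsilon>0$, independent of $d$, with $P\varepsilon^2\le d\tau^{-10}$. Let $\ell$ be smooth, with $0\le\ell(y)\le y_+^2$ and with equality in the upper bound outside $[0,\varepsilon]$. Put $\ell_\mu=\ell(\theta_\mu-(X\mathbf u)_\mu)$ and

$$\mathcal F(X)=-\frac1\beta\ln\sum_{\mathbf u,\boldsymbol\theta}\exp\Big(-\beta\sum_\mu\ell_\mu\Big).$$

The sum has at most $2^P|\mathcal T|$ terms. For a large $\beta$ independent of $d$, we therefore have $D^2-2d\tau^{-10}\le\mathcal F\le D^2$.

Let $\langle\cdot\rangle$ be the associated Gibbs average, and $\langle\cdot\rangle_\mu$ the same average with row $\mu$ omitted. The derivatives $\ell''$ and $\ell'''$ are bounded, and $|\ell'|^3\le C(1+\ell^{3/2})$. Thus

$$\Big|\frac{\partial^3\mathcal F}{\partial X_{\mu i}^3}\Big|\le Cd^{-6/5}\langle1+\ell_\mu^{3/2}\rangle\le Cd^{-6/5}\langle1+\ell_\mu^{3/2}\rangle_\mu\le Cd^{-6/5}\langle1+|(X\mathbf u)_\mu|^3\rangle_\mu .$$

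The middle inequality holds because reweighting by $e^{-\beta\ell_\mu}$ lowers the mean of any increasing function of $\ell_\mu$. The measure $\langle\cdot\rangle_\mu$ is independent of row $\mu$, and the two laws have the same first two moments. By Taylor's theorem, replacing one Gaussian entry changes $\mathbb E\mathcal F$ by $\mathcal O(d^{-6/5})$. All $Pd$ replacements together change it by $o(d)$.

Consequently $\mathbb ED^2\le8d\tau^{-10}$ for the given law and large $d$. Resampling one row increases $D^2$ by at most the squared violation of the old minimizer on the new row, which has bounded second moment. The Efron–Stein inequality gives $\operatorname{var}D^2=\mathcal O(d)$. Hence $D\le3\sqrt d\,\tau^{-5}$ with high probability.

**Step 4: removing the remaining violations.** We use the quotient argument of compressed sensing. The restricted isometry theorem [17] gives $c>0$, depending only on the law, with the following property. If $k\ln(eP/k)\le cd$, then with high probability

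$$\tfrac12|\boldsymbol\lambda|\le|X^{\mathsf T}\boldsymbol\lambda|/\sqrt d\le2|\boldsymbol\lambda|$$

for all $\boldsymbol\lambda$ with at most $k$ nonzero entries. We may take $k=\lfloor cd/\tau^2\rfloor$.

Split an arbitrary $\boldsymbol\lambda$ into blocks of $k$ entries in order of decreasing magnitude. The norms of the blocks after the first sum to at most $\|\boldsymbol\lambda\|_1/\sqrt k$. It follows that

$$|\boldsymbol\lambda|\le2|X^{\mathsf T}\boldsymbol\lambda|/\sqrt d+5\|\boldsymbol\lambda\|_1/\sqrt k .$$

The right side is the support function of the convex set $\{X\mathbf u'+\mathbf e:|\mathbf u'|\le2/\sqrt d,\ \|\mathbf e\|_\infty\le5/\sqrt k\}$. That set therefore contains the unit ball.

Apply this to the minimizing residual $(\boldsymbol\theta-X\mathbf u)_+$. We obtain $\mathbf u'$ with $|\mathbf u'|\le6\tau^{-5}$ and $X(\mathbf u+\mathbf u')\ge\boldsymbol\theta-C\tau^{-4}$ in every coordinate. Normalizing $\mathbf u+\mathbf u'$ multiplies these bounds by $1+\mathcal O(\tau^{-5})$, which proves the lemma. ∎

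### 2. Assembling the network

Choose $\tau$ so that $H=H(\tau)=48/K$. Then $\tau\sim\sqrt{2\ln K}$. Take $d=n-1$ and $P$ as in Lemma 5, so that $P/N\to\Lambda/48\ge c\ln\ln K$.

Because $t>1$, for large $K$ we can choose $a,b>0$ with

$$a^2+b^2=1,\qquad(t-a)/b=\tau+1/\tau.$$

In particular, $b\ge(t-1)/(2\tau)$.

For hidden unit $j$ with $v_j\neq0$, put $\sigma_\mu=y^\mu\operatorname{sign}v_j$. Let row $\mu$ of $X$ consist of the last $d$ coordinates of $\sigma_\mu\mathbf x_j^\mu$. Set $\mathbf w_j=(a,b\mathbf u)$, with $\mathbf u$ given by Lemma 5. The preactivations $h_\mu$ then satisfy

$$\sigma_\mu h_\mu=a\sigma_\mu x_{j1}^\mu+bz_\mu>-t .$$

The assumptions on $g$ imply that $y^\mu v_jg(h_\mu)\ge0$ for every pattern.

Say that the unit *covers* pattern $\mu$ if $\sigma_\mu=1$ and $h_\mu>t$. Its vote is then strictly correct. A row with $\sigma_\mu=1$ is covered if it is one of the $m$ rows in case (i) and has $x_{j1}^\mu=1$. It is also covered if it belongs to $U$ in case (ii), since $b\tau^2/2-1>t$ for large $K$.

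Fix a label, and go through the units whose readout has that sign. Let $V$ be the set of patterns with this label that are not yet covered. Each unit has fresh inputs, so Lemma 5 applies conditionally on the labels, on the earlier units, and on the first input of the current unit. There are at most $K$ applications, so with high probability they all succeed.

While $|V|\ge3\tau^{-20}P$, use case (i) with $U=\{\mu\in V:x_{j1}^\mu=1\}$. With high probability $|U|\ge|V|/3$. If $2^{-i-1}P<|V|\le2^{-i}P$, then $\ln(e/\eta)\le3+i$, so the unit covers at least $PH/[2(3+i)]$ new patterns. The number of units used in this phase is at most

$$\mathcal O(\ln\tau)+\frac1H\sum_{i\ge0}(3+i)2^{-i}=\frac K6+o(K).$$

Cover the remaining patterns by case (ii), in batches of $\lfloor d\tau^{-14}\rfloor$. This takes at most $1+4\tau^{-6}\Lambda/H=o(K)$ further units. For unused units, apply case (ii) with $U=\emptyset$.

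For large $K$, the $K/3$ available units of each sign therefore suffice. Every pattern receives a strictly correct vote and no incorrect vote. Since $\vartheta=0$, all patterns are stored. ∎

### 3. Biased inputs

Finally, let the inputs be independent signs with mean $r$, where $0<|r|<1$. Keep the unbiased labels, and the readout and threshold of Theorem 3(b). We show that $g(x)=\max(x,0)$ has $\alpha_c\ge c\ln\ln K$ for $K\ge K_0(r)$.

Take $d=\lfloor n/2\rfloor$ and

$$X_{\mu i}=\sigma_\mu\frac{x^\mu_{j,2i-1}-x^\mu_{j,2i}}{\sqrt{2(1-r^2)}}.$$

These entries satisfy the hypotheses of Lemma 5. Use the weights

$$\mathbf w_j=\frac a{\sqrt2}(u_1,-u_1,\dots,u_d,-u_d)+\frac\lambda n(1,\dots,1),$$

padding the first vector with a zero if $n$ is odd. Here $\lambda r=-\sqrt{1-r^2}\,(\tau+1/\tau)$ and $a^2=1-\lambda^2/n$.

With high probability, the mean of the components of every $\mathbf x_j^\mu$ is $r+o(1)$. Thus, uniformly in $\mu$,

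$$h_\mu=\sqrt{1-r^2}\,(a\sigma_\mu z_\mu-\tau-1/\tau)+o(1).$$

The unit is silent whenever $\sigma_\mu=-1$, and it fires on the rows with $\sigma_\mu=1$ selected by Lemma 5. The preceding covering argument, with $U=V$ in its first phase, stores a load tending to $\Lambda/96$. ∎
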